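# Confidence Intervals Shorter Than 1/n for Degenerate U-Statistics, With and Without Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private confidence intervals for the mean of a degenerate kernel are judged against the $1/n$ error of the U-statistic, and by that standard privacy is asymptotically free. We show that this benchmark can be beaten. Degeneracy supplies control variates, which we use to remove the kernel's large eigenvalues without changing its mean. For every bounded kernel, the resulting interval has finite-sample coverage over all degenerate distributions and radius $o(1/n)$ at each of them. A Gaussian differentially private ($\mu$-GDP) version, computable by linear programming, has the same two properties. The non-private radius is minimax optimal up to constants: it is $\sqrt J\,n^{-3/2}$ at rank $J$, and $n^{-3/2+p/4}$ when the eigenvalues lie in the unit $\ell_p$ ball. At bounded rank, the optimal private radius is $1/(\mu n^{3/2})+1/(\mu n)^2$ up to logarithms. There, privacy costs a factor of order at least $1/\mu$, however large the sample is.

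## 1 Introduction

Suppose we observe $n$ i.i.d. records from an unknown distribution $P$ and want a confidence interval for
$$\theta=\mathbb E\,h(X_1,\dots,X_r),$$
where $h:\mathcal X^r\to[-1,1]$ is a known symmetric kernel of fixed order $r\ge2$. Call $P$ *degenerate*, and write $P\in\mathcal D(h)$, if
$$\mathbb E\,h(x,X_2,\dots,X_r)=\theta\quad\text{for $P$-almost every }x.\tag{1}$$
The U-statistic $U_n$ then has error of order $1/n$, unless its second Hoeffding projection also vanishes.

Pandey, Sarkar, Loh and Mukherjee [PSLM26, Section 6.2] construct a private interval for $\theta$ under (1). They use (1) to choose the scaling of their resampling scheme. Their radius is of order $1/n$, with a privacy overhead of smaller order.

Condition (1) carries more information than a scaling. For example, let $r=2$, and let $P,P'\in\mathcal D(h)$ have the same null sets. Integrating in either order gives
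$$\theta(P)=\iint h\,dP\,dP'=\theta(P').$$
So $\theta$ depends only on the null sets of $P$, whereas $U_n$ fluctuates with the sample frequencies. This raises a question.

*If degeneracy is assumed, how short can a confidence interval for $\theta$ be, and is privacy still free at that length?*

### 1.1 Our contributions

Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of the second Hoeffding projection of $h$ (Section 3). The *rank* is the number of nonzero $\lambda_j$. Define the effective dimension
$$d(\rho)=1+\sum_j\frac{\lambda_j^2}{\lambda_j^2+\rho^2}.$$
Since $\sum_j\lambda_j^2\le1$, dominated convergence gives $\rho^2d(\rho)\to0$ as $\rho\to0$.

- We give an interval, valid over all of $\mathcal D(h)$, with radius $O\big(\sqrt{d(n^{-1/2})}\,n^{-3/2}\big)$. This is $o(1/n)$ for **every** fixed degenerate pair $(h,P)$. No knowledge of the spectrum is needed (Theorem 4.2).
- We give a $\mu$-GDP interval with radius $O\big((\rho\sqrt{d(\rho)}+\rho^2)/n\big)$, where $\rho=\tilde\Theta(1/(\mu\sqrt n))$ (Theorem 5.2).
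- We prove matching lower bounds: up to constants without privacy, and up to logarithms with privacy when either $\mu$ or the rank is constant (Theorem 6.1).

### 1.2 Comparison with existing works

| Method | Fixed $(h,P,\mu)$ | Rank at most $J\le n$ | $\sum_j\lvert\lambda_j\rvert^p\le1$ |
|---|---|---|---|
| $U_n$; [CLPS24] and [PSLM26] before their privacy terms | $1/n$ | $1/n$ | $1/n$ |
| This work, non-private | $o(1/n)$ | $\sqrt J\,n^{-3/2}$ | $n^{-3/2+p/4}$ |
| This work, $\mu$-GDP | $o(1/n)$ | $\frac{\sqrt J}{\mu n^{3/2}}+\frac1{(\mu n)^2}$ | $\frac{n^{-3/2+p/4}}{\mu^{1-p/2}}+\frac1{(\mu n)^2}$ |

*Table 1: Error or confidence radius, for $0<p\le2$. The last two entries of the final row omit logarithms.*

The privacy overhead in [PSLM26] is indeed small relative to the error of $U_n$. At bounded rank, however, that error can be removed and the cost of privacy cannot. Our coverage guarantees rely on (1), so they do not address the power of tests against non-degenerate alternatives.

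## 2 Related Work

Chaudhuri, Loh, Pandey and Sarkar [CLPS24], extending [US19], privatize U-statistics through local Hájek projections. Their error is $O(\sqrt{\operatorname{Var}U_n})$ plus privacy terms led by $\tilde O(1/(\varepsilon n^{3/2}))$. They also give a lower bound of the latter order as evidence of near-optimality. Their non-private benchmark comes from the classical optimality of $U_n$ among unbiased estimators. That property requires a sufficiently rich family of distributions, which $\mathcal D(h)$ need not be.

U-statistics have been improved using additional moment restrictions [YHWQ12] and unlabeled data [KWBN24]. Our only side information is degeneracy.

Several of our tools are known. The deflation step is a regularized Nyström-type approximation. Its analysis uses leave-one-out bounds for ridge regression [Z03, MR22] and an empirical effective dimension, as in [RCR15]. The private algorithm combines sample-and-aggregate [NRS07] with the exponential mechanism [MT07]. Its score is a convex relaxation of a deletion count, in the spirit of [HKMN23, CDHS24]. The lower bounds use Ingster's second-moment method and the coupling argument of [ASZ18].

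## 3 Preliminaries

Constants $c,C,C_0,\dots$ depend only on $r$ and the stated failure probability.

### 3.1 Differential privacy

Neighboring datasets differ in one record. An algorithm is $\mu$-GDP if its outputs on neighbors are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ [DRS22].

Pure $(\mu/3)$-DP implies $\mu$-GDP. By convexity of the Gaussian trade-off curve, it suffices to compare the curves at their fixed points. This amounts to checking that the log-odds of the normal CDF at $\mu/2$ is at least $\mu/3$. That holds because the log-odds has derivative at least $\sqrt{2/\pi}$ on $[0,\infty)$.

If a loss $\ell(y)$ has sensitivity 1 for each $y$ in a finite set $\mathcal Y$, sampling with probability proportional to $e^{-\varepsilon\ell(y)/2}$ is $\varepsilon$-DP. The sampled loss exceeds the minimum by $t$ or more with probability at most $|\mathcal Y|e^{-\varepsilon t/2}$ [MT07].

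### 3.2 U-statistics

For $P\in\mathcal D(h)$, let $g(x,y)=\mathbb E\,h(x,y,X_3,\dots,X_r)-\theta$. This function has mean zero in each argument. The $\lambda_j$ are the eigenvalues of its integral operator $G$ on $L^2(P)$.

Let $H$ be a symmetric kernel of order $s$, and let $Z_1,\dots,Z_N$ be records. Writing $\operatorname{Av}$ for an average over $s$-subsets $I\subset[N]$, the U-statistic and its *local Hájek projections* are
$$U=\operatorname{Av}_I H(Z_I),\qquad A_i=\operatorname{Av}_{I\ni i}H(Z_I).$$
If $H_k$ is the $k$th Hoeffding projection, then
$$\operatorname{Var}U=\sum_{k=1}^s\binom sk^2\binom Nk^{-1}\|H_k\|_2^2.\tag{2}$$
We also use [AG93, Proposition 2.3]. If a bounded symmetric kernel $f$ of order $k$ has mean zero in each argument, its U-statistic satisfies
$$\mathbb P\big(|U_N(f)|>\|f\|_\infty(t/N)^{k/2}\big)\le C_ke^{-c_kt}.\tag{3}$$

## 4 Confidence intervals via kernel deflation

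Let $Y,Y'$ be two observed records. By (1), the function $h(Y,\cdot)-h(Y',\cdot)$ almost surely has mean zero. A product of two such functions, evaluated on disjoint arguments, is a degenerate kernel of mean zero. We can therefore subtract any combination of these products from $h$. Algorithm 1 learns a good combination from a pilot sample. Put $s=2r-2$.

> **Algorithm 1: Deflate.**
> **Input:** $\rho>0$ and $(r+2)m$ records, arranged as points $X_i,X_i',Y_i,Y_i'$ and $(r-2)$-tuples $V_i$, for $i\in[m]$.
>
> 1. Define $\psi,\phi:\mathcal X^{r-1}\to\mathbb R^m$ by
> $$\psi_i(z)=\frac{h(X_i,z)-h(X_i',z)}{\sqrt{2m}},\qquad \phi_j(z)=\frac{h(Y_j,z)-h(Y_j',z)}{\sqrt{2m}}.$$
> 2. Put $\bar h(x,y)=m^{-1}\sum_lh(x,y,V_l)$ and
> $$M_{ij}=\frac{\bar h(X_i,Y_j)-\bar h(X_i',Y_j)-\bar h(X_i,Y_j')+\bar h(X_i',Y_j')}{2m}.$$
> 3. Set $T=(M^\top M+\rho^2)^{-1}M^\top$ and $\hat d=1+\operatorname{tr}(TM)$.
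> 4. Return $\hat d$ and the symmetrization $H$ of
> $$h(x_1,\dots,x_r)-\frac r{2(r-1)}\,\phi(x_1,\dots,x_{r-1})^\top T\,\psi(x_r,\dots,x_s).$$

For every input, $\|\phi\|,\|\psi\|\le\sqrt2$ and $\|T\|_{\rm op}\le1/(2\rho)$. Hence
$$|H|\le L:=1+1/\rho.\tag{4}$$

**Proposition 4.1 (Deflation).** *Let $P\in\mathcal D(h)$, $m\rho^2\ge4$, $N\ge s$ and $N\rho^2\ge1$. Write $d=d(\rho)$. Compute $U$ and the $A_i$ from $H$ on $N$ records independent of the pilot. Then $\mathbb EU=\theta$. For any $\beta\in(0,1)$, with probability at least $1-\beta$:*

1. $d/C_1\le\hat d\le C_1d$;
2. $|U-\theta|\le C_1\rho\sqrt d/N$;
3. *if $N\rho^2\ge\log N$, then* $\max_i|A_i-\theta|\le C_1\sqrt{d\log N/N}$.

The proof is in Appendix B.

**Theorem 4.2 (Non-private interval).** *Let $\alpha\in(0,1)$ and $n\ge4r$. There is an interval $\hat\theta\pm\hat R$ such that, for every $P\in\mathcal D(h)$, the center is unbiased and*
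$$\mathbb P\left(|\hat\theta-\theta|\le\hat R\le\frac{C\sqrt{d(n^{-1/2})}}{n^{3/2}}\right)\ge1-\alpha.$$

*Proof.* Run Algorithm 1 with $m=\lfloor n/(2r+4)\rfloor$ and $\rho=2/\sqrt m$. Let $\hat\theta=U$ on the remaining $N\ge n/2$ records, and let $\hat R=C_1^{3/2}\rho\sqrt{\hat d}/N$. Apply parts 1 and 2 of Proposition 4.1 with $\beta=\alpha$. Finally, $n^{-1/2}\le\rho\le Cn^{-1/2}$ and $d(\cdot)$ is nonincreasing. ∎

## 5 Private confidence intervals

The kernel $H$ contains raw pilot records, so it cannot be released. We build several deflated kernels from disjoint pilots and evaluate all of them on one large main sample.

### 5.1 A score of sensitivity one

Fix a kernel $H$ satisfying (4), records $Z_1,\dots,Z_N$, tolerances $\gamma,\xi>0$, and an integer $1\le K\le N/(2s)$. For $y\in[-1,1]$, put $f_I=H(Z_I)-y$. Let $\xi_k=\xi+2Lsk/N$.

Call level $k$ *feasible* if there are numbers $u_i,p_I\in[0,1]$ with
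$$\begin{aligned}
&\text{(a)}\ \ \textstyle\sum_iu_i\le k,
&&\text{(b)}\ \ \operatorname{Av}_I\big|1-p_I-\textstyle\sum_{i\in I}u_i\big|\le(sk/N)^2,\\
&\text{(c)}\ \ \max_i|\operatorname{Av}_{I\ni i}p_If_I|\le\xi_k,\quad
&&\text{(d)}\ \ |\operatorname{Av}_Ip_If_I|\le\gamma+sk\xi_k/N.
\end{aligned}$$
This is a linear feasibility problem. Informally, $u_i$ indicates that record $i$ is deleted, and $p_I$ that tuple $I$ survives. Let $\operatorname{score}(y)$ be the least feasible $k\in\{0,\dots,K-1\}$, or $K$ if there is none.

**Lemma 5.1.** *For fixed $H$ and $y$, the score has sensitivity 1 in $Z_1,\dots,Z_N$. Suppose also that $|U-\theta|\le\gamma/2$ and $\max_i|A_i-\theta|\le\xi/2$. Then the score is $0$ when $|y-\theta|\le\min(\gamma,\xi)/2$, and it is $K$ when*
$$|y-\theta|>\tilde R:=3\gamma+3sK\xi/N+8L(sK/N)^2.\tag{5}$$

### 5.2 The algorithm

> **Algorithm 2: Private interval by deflation.**
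> **Input:** $n\ge3$ records, $\mu\in(0,1]$, and $\alpha\in(0,1)$.
>
> 1. Put $K=\lceil C_0\log n/\mu\rceil$ and $\rho=K\sqrt{\log n/n}$. If $K>n/(8r)$, return $0\pm1$.
> 2. Reserve a main sample of $N=\lceil n/2\rceil$ records. From the rest, form $K$ disjoint pilots with $m=\lfloor(n-N)/((r+2)K)\rfloor$. Run Algorithm 1 on each, obtaining $(H^{(j)},\hat d_j)$.
> 3. Sample $\tilde d\in[n]$ with weights $e^{-\mu\ell_1(t)/12}$, where
> $$\ell_1(t)=\max\big(\#\{j:\lceil\hat d_j\rceil<t\},\ \#\{j:\lceil\hat d_j\rceil>t\}\big).$$
> 4. Set $\gamma=C_2\rho\sqrt{\tilde d}/n$ and $\xi=C_2\sqrt{\tilde d\log n/n}$. Let $\ell_2(y)$ be the average over $j$ of the score of $H^{(j)}$ on the main sample.
> 5. Sample $\tilde\theta\in n^{-2}\mathbb Z\cap[-1,1]$ with weights $e^{-\mu\ell_2(y)/12}$. Return $\tilde\theta\pm\tilde R$, with $\tilde R$ as in (5).

The algorithm solves polynomially many linear programs, each of size $n^{O(r)}$.

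**Theorem 5.2 (Privacy and utility).** *Algorithm 2 is $(\mu/3)$-DP, and hence $\mu$-GDP, on all datasets. For suitable $C_0,C_2$ and every $P\in\mathcal D(h)$, with probability at least $1-\alpha$,*
$$|\tilde\theta-\theta|\le\tilde R\le\frac{C\big(\rho\sqrt{d(\rho)}+\rho^2\big)}n,\qquad\text{where }\rho\asymp\frac{\log^{3/2}n}{\mu\sqrt n}.$$
*For fixed $(h,P)$, this bound is $o(1/n)$ whenever $\mu\sqrt n/\log^{3/2}n\to\infty$.*

Lemma 5.1 and Theorem 5.2 are proved in Appendix C.

## 6 Applications

### 6.1 Minimax radii

Let $\mathcal C$ be a class of degenerate pairs $(h,P)$. Define $R^*(\mathcal C)$ as the infimum of all $R$ for which some estimator, given $h$, has error at most $R$ with probability at least $1-\alpha$ throughout $\mathcal C$. Define $R^*_\mu(\mathcal C)$ in the same way for $\mu$-GDP estimators. Lower bounds on these quantities apply to the centers of confidence intervals, and therefore to their radii.

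Let $\mathcal F_J$ be the class of pairs of rank at most $J$, and $\mathcal S_p$ the class with $\sum_j|\lambda_j|^p\le1$.

**Theorem 6.1.** *Fix $\alpha\in(0,1/2)$ and $p\in(0,2]$. For all sufficiently large $n$, all $2\le J\le n$, and all $1/n\le\mu\le1$,*
$$R^*(\mathcal F_J)\asymp\frac{\sqrt J}{n^{3/2}},\qquad R^*(\mathcal S_p)\asymp n^{-3/2+p/4},$$
*and*
$$c\left(\frac{\sqrt J+1/\mu}{n^{3/2}}+\frac1{(\mu n)^2}\right)\le R_\mu^*(\mathcal F_J)\le C\left(\frac{\sqrt J\log^{3/2}n}{\mu n^{3/2}}+\frac{\log^3n}{(\mu n)^2}\right).$$
*The private lower bound also holds for the $(\mu,\delta)$-GDP of [PSLM26] when $\delta\le\mu/2$.*

The proof is in Appendix D. Since $\mathcal S_2$ contains every degenerate pair, the $o(1/n)$ improvement cannot be uniform over all pairs. It is uniform over $\mathcal S_p$ for each $p<2$.

### 6.2 Edge densities

Take $r=2$ and let $h$ indicate adjacency in a graph on the records. Condition (1) says that almost all records have the same expected degree, and $\theta$ is the edge density. Both algorithms use only the adjacency matrix.

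For a uniform random geometric graph on a circle, the eigenvalues are $\sin(\pi j\theta)/(\pi j)$ for $j\ge1$, each with multiplicity two. Thus $d(\rho)=O(1+1/\rho)$. Without being told about the circle, our intervals have radius $O(n^{-5/4})$, or $\tilde O(n^{-5/4})$ with privacy at fixed $\mu$. The observed edge density has error of order $1/n$ when $0<\theta<1$.

## 7 Conclusion

The assumption that justifies intervals of radius $1/n$ also permits shorter ones, and the shorter intervals can be made private. Measured against the optimal radius, privacy has a first-order cost at bounded rank. We have not determined the optimal private radius when $J$ and $1/\mu$ grow together, and we have not optimized constants for practical use.

## A Auxiliary Results

Throughout the appendices, unmarked norms of operators are Hilbert–Schmidt norms.

**Lemma A.1 (Ridge regression).** *Let $(v_i,y_i)$ be i.i.d., where $v_i$ is a Euclidean vector with $\|v_i\|^2\le m\rho^2$, and $y_i$ is a square-integrable element of a Hilbert space. Let $\hat\Gamma$ minimize $\sum_{i\le m}\|y_i-\Gamma^*v_i\|^2+m\rho^2\|\Gamma\|^2$, and put $\mathcal R(\Gamma)=\mathbb E\|y-\Gamma^*v\|^2$ for an independent pair $(v,y)$. For every fixed $\Gamma$,*
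$$\mathbb E\big[\mathcal R(\hat\Gamma)+\rho^2\|\hat\Gamma\|^2\big]\le5\big[\mathcal R(\Gamma)+\rho^2\|\Gamma\|^2\big].$$

*Proof.* Call the last bracket $Q$. Comparing objectives gives $\mathbb E\rho^2\|\hat\Gamma\|^2\le Q$.

Let $\Gamma_+$ be the minimizer after adding observation $m+1$, with the same penalty. The Sherman–Morrison formula gives
$$y_{m+1}-\hat\Gamma^*v_{m+1}=(1+q)(y_{m+1}-\Gamma_+^*v_{m+1}),$$
where $q=v_{m+1}^\top(\sum_{i\le m}v_iv_i^\top+m\rho^2)^{-1}v_{m+1}\le1$. The $m+1$ residuals of $\Gamma_+$ are exchangeable, and the expected sum of their squared norms is at most $(m+1)Q$. Hence $\mathbb E\mathcal R(\hat\Gamma)\le4Q$. ∎

For a positive trace-class operator $\Sigma$, write $F(\Sigma)=\operatorname{tr}[\Sigma(\Sigma+\rho^2)^{-1}]$.

**Lemma A.2 (Effective dimension).** *Let $v_1,\dots,v_m$ be i.i.d. in a Hilbert space, with $\|v_i\|^2\le m\rho^2$. Put $\Sigma=\mathbb E\,v_1\otimes v_1$ and $\hat\Sigma=m^{-1}\sum_iv_i\otimes v_i$. With probability at least $1-\beta$, the numbers $1+F(\hat\Sigma)$ and $1+F(\Sigma)$ are within a factor $C$ of each other.*

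*Proof.* Let $\hat\Sigma_{-i}$ omit the $i$th summand. Put $B_i=(\hat\Sigma_{-i}+\rho^2)^{-1}$ and $a_i=\langle v_i,B_iv_i\rangle/m\le1$. By Sherman–Morrison,
$$F(\hat\Sigma)=\sum_i\frac{a_i}{1+a_i},\qquad 0\le F(\hat\Sigma)-F(\hat\Sigma_{-i})=\frac{\rho^2\|B_iv_i\|^2}{m(1+a_i)}\le\frac{a_i}{1+a_i}.$$
Operator convexity of the inverse gives $\mathbb EF(\hat\Sigma)\le F(\Sigma)$. It also gives $\mathbb EB_i\succeq(\Sigma+\rho^2)^{-1}$, so
$$\mathbb EF(\hat\Sigma)\ge\tfrac12\sum_i\mathbb Ea_i\ge\tfrac12F(\Sigma).$$
By Efron–Stein, $\operatorname{Var}F(\hat\Sigma)\le\mathbb E\sum_i(a_i/(1+a_i))^2\le F(\Sigma)$. Chebyshev's inequality finishes the proof. ∎

## B Proof of Proposition 4.1

The proof uses a bounded number of events. We give each a small fixed fraction of the failure probability $\beta$.

Identify a function $f:\mathcal X\to\mathbb R^m$ with the operator $a\mapsto\int fa\,dP$ on $L^2(P)$. Its squared Hilbert–Schmidt norm is $\int\|f\|^2dP$. Let $\bar\phi,\bar\psi$ be obtained from $\phi,\psi$ by integrating out all but one argument, and let $\Phi,\Psi$ be their operators. Thus
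$$\bar\phi_j=e_j/\sqrt m,\qquad e_j=\big(g(Y_j,\cdot)-g(Y_j',\cdot)\big)/\sqrt2.$$
The $e_j$ are i.i.d., with $\|e_j\|^2\le2$ and $\mathbb E\,e_j\otimes e_j=G^2$.

Let $\tilde g$ be $\bar h$ centered in both arguments. Double centering is an orthogonal projection, and $\mathbb E\bar h=g+\theta$. Hence $\mathbb E\|\tilde g-g\|_2^2\le1/m$. Define $\tilde\phi,\tilde\Phi$ like $\bar\phi,\Phi$, with $\tilde g$ in place of $g$. Define $M_0$ like $M$, with $g$ in place of $\bar h$. Expanding the squares gives
$$\mathbb E\|\tilde\Phi-\Phi\|^2=\mathbb E\|M-M_0\|^2=\mathbb E\|\tilde g-g\|_2^2\le\rho^2.\tag{6}$$

**Step 1: approximating $G$.** We claim that, with the required probability,
$$\|G-\Phi^*T\Psi\|\le C\rho\sqrt d,\qquad\|T\Psi\|+\|T^\top\Phi\|\le C\sqrt d.\tag{7}$$

Put $W=G(G^2+\rho^2)^{-1}$ and $\Gamma=\Phi W$. Then
$$\mathbb E\|\Gamma\|^2=\mathbb E\|We_1\|^2=\sum_j\frac{\lambda_j^4}{(\lambda_j^2+\rho^2)^2}\le d.$$
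The operator $\Phi^*\Gamma=m^{-1}\sum_je_j\otimes We_j$ has mean $G^2W$. Separating bias and variance,
$$\mathbb E\|G-\Phi^*\Gamma\|^2\le\sum_j\frac{\lambda_j^2\rho^4}{(\lambda_j^2+\rho^2)^2}+\frac{2d}m\le2\rho^2d.$$
Apply Markov's inequality to these two bounds and to (6). On an event determined by the $Y_j,Y_j',V_l$, we obtain
$$\|G-\tilde\Phi^*\Gamma\|^2+\rho^2\|\Gamma\|^2\le C\rho^2d.\tag{8}$$

Condition on those records, and use Lemma A.1 with
$$v_i=\frac{\tilde\phi(X_i)-\tilde\phi(X_i')}{\sqrt2},\qquad y_i=\frac{g(X_i,\cdot)-g(X_i',\cdot)}{\sqrt2}.$$
Here $v_i$ is $\sqrt m$ times row $i$ of $M$, so $\|v_i\|^2\le4\le m\rho^2$. Also $y_i=\sqrt m\,\bar\psi_i$. The ridge solution is therefore $\hat\Gamma=T\Psi$. Since $g(X,\cdot)$ and $\tilde\phi(X)$ have mean zero, the risk of any $\Gamma'$ is $\mathcal R(\Gamma')=\|G-\tilde\Phi^*\Gamma'\|^2$.

Lemma A.1, (8) and Markov's inequality now give
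$$\|G-\tilde\Phi^*T\Psi\|\le C\rho\sqrt d,\qquad\|T\Psi\|\le C\sqrt d.$$
Replacing $\tilde\Phi$ by $\Phi$ costs at most $\|\tilde\Phi-\Phi\|\,\|T\Psi\|\le C\rho\sqrt d$. Interchanging the $X$ and $Y$ samples replaces $T\Psi$ by $T^\top\Phi$, so the same bound holds for that operator. This proves (7).

**Step 2: part 1.** Apply Lemma A.2 to the $e_j$. It compares $d=1+F(G^2)$ with $1+F(\Phi^*\Phi)=1+F(\Phi\Phi^*)$.

Apply it again, conditionally on the $Y$ sample, to the vectors $(\bar\phi(X_i)-\bar\phi(X_i'))/\sqrt2$. These have squared norm at most 4, second moment $\Phi\Phi^*$, and empirical second moment $M_0^\top M_0$. So $1+F(M_0^\top M_0)$ is within a constant factor of $d$.

The map $t\mapsto t/\sqrt{t^2+\rho^2}$ is $(1/\rho)$-Lipschitz. By Mirsky's inequality, the Euclidean distance between the ordered singular values of $M$ and $M_0$ is at most $\|M-M_0\|$. Thus, using (6) and Markov's inequality,
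$$\left|\sqrt{F(M^\top M)}-\sqrt{F(M_0^\top M_0)}\right|\le\|M-M_0\|/\rho\le C.$$
Since $\hat d=1+F(M^\top M)$, part 1 follows.

**Step 3: part 2.** Condition on the pilot. By (1), almost surely $\phi$ and $\psi$ have mean zero. Hence $H$ has mean $\theta$ and $H_1=0$.

A pair of arguments contributes to the second projection of $\phi^\top T\psi$ only if one belongs to each factor. There are $(r-1)^2$ such pairs, and $\frac r{2(r-1)}(r-1)^2=\binom r2$. Therefore
$$\binom s2H_2(x,y)=\binom r2\left[g(x,y)-\frac{\bar\phi(x)^\top T\bar\psi(y)+\bar\phi(y)^\top T\bar\psi(x)}2\right].\tag{9}$$
By (7), $\|H_2\|_2\le C\rho\sqrt d$.

Each nonzero third-order projection of $\phi^\top T\psi$ is a projection of $\phi^\top T\bar\psi$ or of $\bar\phi^\top T\psi$. These have $L^2$ norms at most $\sqrt2\|T\Psi\|$ and $\sqrt2\|T^\top\Phi\|$. Thus $\|H_3\|_2\le C\sqrt d$. Higher projections have norm at most $L$. By (2) and $N\rho^2\ge1$,
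$$\operatorname{Var}(U\mid\text{pilot})\le C\left(\frac{\rho^2d}{N^2}+\frac d{N^3}+\frac{L^2}{N^4}\right)\le\frac{C\rho^2d}{N^2}.$$
Chebyshev's inequality gives part 2.

**Step 4: part 3.** Condition also on $Z_i=x$. For almost every $x$, $A_i$ is a U-statistic in the other records, with mean $\theta$ and first projection $H_2(x,\cdot)$. By (7) and (9), this projection has $L^2$ norm at most $C\sqrt d$. All projections have supremum norm at most $CL$.

Apply Bernstein's inequality to the linear term and (3) to the higher terms. A union bound over $i$ gives
$$\max_i|A_i-\theta|\le C\left(\sqrt{\frac{d\log N}N}+\frac{L\log N}N\right).$$
If $N\rho^2\ge\log N$, then $L\log N/N\le2\sqrt{\log N/N}$. This proves part 3. ∎

## C Privacy and Utility for Algorithm 2

### C.1 Proof of Lemma 5.1

Suppose level $k$ is feasible and record $i_0$ is replaced. Set $u_{i_0}=1$, and set $p_I=0$ for every $I\ni i_0$. The constraints at this new solution do not involve record $i_0$. We check that they hold at level $k+1$.

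- The left side of (a) increases by at most 1.
- In (b), each term with $I\ni i_0$ becomes $\sum_{i\in I\setminus\{i_0\}}u_i$. Together these contribute at most $ks^2/N^2$, and $k^2+k\le(k+1)^2$.
- In (c), the average at $i_0$ becomes zero. Every other average changes by at most $2L(s-1)/(N-1)\le2Ls/N$, since $|f_I|\le2L$.
- In (d), the average changes by at most $s\xi_k/N$, by the old constraint (c) at $i_0$.

Thus the score has sensitivity 1.

Now assume the stated bounds on $U$ and the $A_i$. If $|y-\theta|\le\min(\gamma,\xi)/2$, then $u\equiv0$ and $p\equiv1$ show that level 0 is feasible.

Conversely, suppose some level $k<K$ is feasible. By (b),
$$\Big|\operatorname{Av}_Ip_If_I-(U-y)+\frac sN\sum_iu_i(A_i-y)\Big|\le2L(sK/N)^2.$$
Replace $U$ and the $A_i$ by $\theta$, and use (a) and (d). This gives
$$\Big(1-\frac sN\sum_iu_i\Big)|\theta-y|\le\frac{3\gamma}2+\frac{3sK\xi}{2N}+4L(sK/N)^2.$$
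The first factor is at least $1/2$, so $|\theta-y|\le\tilde R$. ∎

### C.2 Proof of Theorem 5.2

**Privacy.** The loss $\ell_1$ has sensitivity 1. Now fix $\tilde d$. Changing a pilot record changes one score by at most $K$. Changing a main record changes each score by at most 1, by (4) and Lemma 5.1. So $\ell_2$ has sensitivity 1.

Each of the two releases is therefore $(\mu/6)$-DP. The radius depends on the data only through $\tilde d$, and composition gives the claim.

**Utility.** If $K>n/(8r)$, then $\rho^2/n\ge c$, and the trivial interval satisfies the bound. Otherwise $K\le N/(2s)$ and $m\ge n/(12rK)$. For large $C_0$, we also have $m\rho^2\ge4$ and $N\rho^2\ge\log n$.

Call $j$ *good* if all three conclusions of Proposition 4.1 hold for pilot $j$ and the main sample, with $\beta=\alpha/20$. By Markov's inequality, with probability at least $1-\alpha/2$, at least $0.9K$ indices are good. This needs no independence across $j$. Fix such a dataset.

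A median of the $\lceil\hat d_j\rceil$ has loss $\ell_1\le K/2$. Every $t\notin[d/C_1,2C_1d]$ has $\ell_1(t)\ge0.9K$. Hence $\tilde d\in[d/C_1,2C_1d]$, except with probability $ne^{-\mu K/30}$.

Take $C_2=4C_1^{3/2}$. For such $\tilde d$, every good index satisfies the hypotheses of Lemma 5.1. The grid point nearest to $\theta$ is within $n^{-2}\le\min(\gamma,\xi)/2$ of it, and so has $\ell_2\le0.1K$. Every $y$ with $|y-\theta|>\tilde R$ has $\ell_2(y)\ge0.9K$. Thus $|\tilde\theta-\theta|\le\tilde R$, except with probability $3n^2e^{-\mu K/15}$. For large $C_0$, these two failure probabilities sum to at most $\alpha/2$.

Finally, both $\gamma$ and $K\xi/N$ are at most $C\rho\sqrt d/n$. Also $LK^2/N^2\le C(\rho+\rho^2)/n$. Substituting into (5) gives the bound on $\tilde R$. ∎

## D Proof of Theorem 6.1

On $\mathcal F_J$ we have $d(\rho)\le1+J$, and on $\mathcal S_p$ we have $d(\rho)\le1+\rho^{-p}$. The upper bounds follow from Theorems 4.2 and 5.2.

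For the lower bounds it suffices to treat $r=2$. Averaging an order-two kernel over all pairs among $r$ arguments preserves boundedness, degeneracy and $\theta$, and divides $G$ by $\binom r2$.

We use the usual testing reduction. Suppose two hypotheses, possibly mixtures, have parameters $\Delta$ apart. An estimator with error below $\Delta/2$ with probability at least $1-\alpha$ under both must have output laws at total variation distance at least $1-2\alpha$. Below, $\kappa\le1/4$ is a small constant depending on $\alpha$.

### D.1 The private lower bound

Put $\eta=\kappa/(\mu n)$ and $\zeta=\eta+\kappa/\sqrt n$. For $x=(\sigma,u)\in\{\pm1\}\times\{0,1\}$, let $v=u-\eta$ and
$$h(x,x')=\tfrac13\big[(\eta/\zeta)\sigma\sigma'-v\sigma'-v'\sigma\big].$$
Then $|h|\le1$, and the rank is at most 2.

Under $P_0$, let $\sigma$ be uniform and let $u$ be an independent Bernoulli($\eta$) variable. Then $\int h(x,\cdot)\,dP_0=0$ for every $x$.

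Under $P_1$, let $u=0$ and $\mathbb E\sigma=-\zeta$. Then $\int h(x,\cdot)\,dP_1=\zeta v/3$, which equals $-\zeta\eta/3$ on the support of $P_1$. Both distributions are degenerate, and their parameters differ by
$$\frac{\zeta\eta}3=\frac{\kappa^2}3\left(\frac1{\mu n^{3/2}}+\frac1{(\mu n)^2}\right).$$

Let $P'$ have $u=0$ and $\mathbb E\sigma=-\eta$. Since $\operatorname{TV}(P_0,P')\le2\eta$, samples of size $n$ from these laws can be coupled to differ in at most $2\kappa/\mu$ records on average. Under $(\mu,\delta)$-GDP with $0\le\delta\le\mu/2$, changing one record moves the output law by at most $\mu/\sqrt{2\pi}+\delta\le\mu$ in total variation. The output laws under $P_0$ and $P'$ are therefore within $2\kappa$.

Next, $\chi^2(P_1\|P')=(\zeta-\eta)^2/(1-\eta^2)\le2\kappa^2/n$. By Pinsker's inequality, $\operatorname{TV}(P_1^n,P'^{\,n})\le\kappa$. Choosing $3\kappa<1-2\alpha$ proves the $\mu$-dependent terms of the lower bound.

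When $\mu=1$, the total variation bound on neighboring datasets holds for every algorithm. So the same argument gives $R^*(\mathcal F_2)\ge cn^{-3/2}$.

### D.2 The non-private lower bounds

We superpose many copies of this construction. Let $q=4^b\le n$ with $b\ge1$, and let $\mathbb V=\mathbb F_2^b\times\mathbb F_2^b$. For $k=(k',k'')\in\mathbb V$, put
$$\epsilon_k=(-1)^{k'\cdot k''},\qquad\chi_k(y)=(-1)^{k\cdot y}.$$
Summing first over $k'$ shows that $|\sum_k\epsilon_k\chi_k(y)|=\sqrt q$ for every $y$. The set $\mathbb V_+=\{k\ne0:\epsilon_k=1\}$ has $(q+\sqrt q)/2-1\ge q/2$ elements.

Set $\eta=\kappa/n$ and $\zeta=\sqrt\eta$. For $x=(y,\omega)\in\mathbb V^2$, let $v_k(\omega)=\mathbf 1\{\omega=k\}-\eta$ and
$$h(x,x')=\frac16\sum_{k\ne0}\epsilon_k\big[\zeta\chi_k(y)\chi_k(y')-v_k(\omega)\chi_k(y')-v_k(\omega')\chi_k(y)\big].$$
Since $\chi_k(y)\chi_k(y')=\chi_k(y+y')$, we have $6|h|\le\zeta(\sqrt q+1)+2(1+q\eta)\le6$.

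Let $a=\sqrt q/2$. For $S\subset\mathbb V_+$ of size $0$ or $a$, define $P_S$ by taking $y$ and $\omega$ independent, as follows.

- The variable $y$ has density $1-\zeta\sum_{k\in S}\chi_k$ relative to the uniform law. This density lies in $[1/2,3/2]$.
- The variable $\omega$ has mass $\eta$ at each $k\notin S\cup\{0\}$, no mass on $S$, and its remaining mass at $0$.

**Degeneracy.** For $k\ne0$, the pair $(\mathbb E\chi_k,\mathbb Ev_k)$ equals $(-\zeta,-\eta)$ if $k\in S$, and $(0,0)$ otherwise. Therefore
$$\int h(x,\cdot)\,dP_S=\frac\zeta6\sum_{k\in S}v_k(\omega)=-\frac{|S|\zeta\eta}6\quad\text{on the support of }P_S.$$
Every $P_S$ is thus degenerate. The parameters for $|S|=0$ and $|S|=a$ differ by $\kappa^{3/2}\sqrt q/(12n^{3/2})$.

**Spectrum.** The kernel $g$ is obtained by centering each $\chi_k$ and $v_k$ in the formula for $h$. Its rank is at most $2q$. The covariance matrices of $(\chi_k)$ and $(v_k)$ have operator norms at most $3/2$ and $\eta$. Hence
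$$\|G\|_{\rm op}\le\tfrac16\big(3\zeta/2+2\sqrt{3\eta/2}\big)\le n^{-1/2}.$$

**Indistinguishability.** Let $\Lambda_S=dP_S/dP_\varnothing$ and $p_0=P_\varnothing(\omega=0)\ge1/2$. For sets $S,S'$ of size $a$ with $t=|S\cap S'|$,
$$\big(\mathbb E_\varnothing\Lambda_S\Lambda_{S'}\big)^n=(1+\zeta^2t)^n\big(1+\eta t+a^2\eta^2/p_0\big)^n\le e^{2\kappa t+\kappa^2/2}.$$
Draw $S,S'$ independently and uniformly. Then $t$ is hypergeometric with mean $a^2/|\mathbb V_+|\le1/2$. Its moment generating function is at most that of the corresponding binomial, so $\mathbb Ee^{2\kappa t}\le\exp((e^{2\kappa}-1)/2)$. It follows that
$$\chi^2\big(\mathbb E_SP_S^n\,\big\|\,P_\varnothing^n\big)\le\exp\big((e^{2\kappa}-1+\kappa^2)/2\big)-1.$$
For small $\kappa$, the total variation distance is below $1-2\alpha$. Any class containing these pairs therefore has $R^*\ge c\sqrt q\,n^{-3/2}$.

For $\mathcal F_J$ with $J\ge8$, take $q$ to be the largest power of 4 with $2q\le J$. For $2\le J<8$, use Section D.1. For $\mathcal S_p$, take the largest power of 4 with $2q\le n^{p/2}$. Then $\sum_j|\lambda_j|^p\le2qn^{-p/2}\le1$ and $q\ge n^{p/2}/8$. This proves both non-private lower bounds. Since $R^*_\mu\ge R^*$, it also supplies the remaining term of the private lower bound. ∎
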